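# Remote Inference under Two-Way Delay with Memory: Analyzing the Threshold Policy without a Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ari, Shisher, Uysal, and Sun proposed an index-based threshold policy for minimizing a bounded, possibly non-monotonic, function of the Age of Information. In their model, the forward and feedback delays have finite means and are governed by a finite ergodic Markov chain. We give a short proof of their optimality result, without dynamic programming. The threshold rule minimizes the expected excess cost between two successive deliveries, and the ergodic theorem turns this into optimality among all causal policies. The proof applies whenever the equation defining the threshold has a root. The original statement asserts that a root always exists, which a simple example shows to be false. We prove that a root exists whenever scheduling can beat the lower long-run average error of an indefinitely aging packet.

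**Index Terms.** Age of Information, Remote Inference, Markovian Delay, Two-way Delay, Threshold Policy.

## I. Introduction

A remote predictor works with data that has aged on its way through the network. Its error can be described as a function of the Age of Information (AoI) [1]. This function need not be increasing [2], [3], so a transmitter may gain by delaying a transmission or by sending an older sample from its buffer. For IID delay and immediate feedback, [2], [3] solved the resulting scheduling problem with a threshold on an index of Gittins type [4].

Ari, Shisher, Uysal, and Sun [5] extended that solution to two-way delay with memory. Their proof casts the problem as an average-cost semi-Markov decision process (SMDP) and analyzes its Bellman equation. The later treatment [6] follows the same route and adds a second SMDP, with decisions at delivery times, to find the buffer position. Such a proof needs the Bellman equation to have a solution and needs that solution to certify optimality. Neither fact is automatic here, because ages and waiting times are unbounded.

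Other methods are available for non-decreasing penalties. Sun et al. [7] treated Markovian delay with bounded waiting times and a ratio-of-expectations criterion. Sun and Cyr [8] treated IID delay and regenerative policies. We take two ideas from these works: splitting the cost at delivery times, and subtracting a trial value of the optimum, as in Dinkelbach's method [9]. Reading the index as a stopping test is standard [4] and is also done in [5]. The per-cycle minimization over buffer positions appears in [6, Eq. (11)], where it is derived from the second Bellman equation. We show that these ingredients, together with a Wald-type estimate, already suffice for the problem of [5]. Our contributions are as follows:

- We prove the two optimality theorems of [5], for bounded error functions and finite-mean delays, whenever their threshold equation has a root. Competing policies may be randomized, may depend on the whole history, and may wait arbitrarily long. Beyond elementary probability, we use only the ergodic theorem for Markov chains.
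- One lower bound replaces the SMDPs and their relative value functions. It gives the optimality of the waiting rule, the uniqueness of the threshold, and the sufficiency of choosing the buffer position from the last channel state.
- We show that the root can fail to exist, and that the policy of [5] can then be suboptimal. We give sufficient conditions for existence, which cover all bounded non-decreasing error functions and the experiment in [5].

## II. System Model and Problem Formulation

We use the slotted model of [5]. Packet $i$ is taken from buffer position $b_i\in\mathcal B=\{0,\dots,B-1\}$ and submitted at slot $S_i$, when its age is $b_i$. It is delivered at $D_i=S_i+T_i$ and acknowledged at $A_i=D_i+F_i$. The transmitter then waits $\tau_i\ge0$ slots, so that $S_{i+1}=A_i+\tau_i$. The AoI is

$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.\tag{1}$$

We set $S_0=0$, and $b_0$, $\Delta(0)$, and the initial channel state are given.

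The channel states $c_0,c_1,\dots$ form an ergodic Markov chain on a finite set $\mathcal C$, with stationary probabilities $\pi_c>0$. Given the states, the pairs $(T_i,F_i)$ are independent, and the law of $(T_i,F_i)$ depends only on $c_i$. All delays are positive integers with finite means. We write $\mathbb E_\pi$ for the steady-state expectation of a quantity indexed by $i\geq1$, that is, its expectation when $c_{i-1}\sim\pi$.

Let $\mathcal I_i$ be the information generated by $(c_k,T_k,F_k)_{k\le i}$ and by any independent randomization. A policy consists of $f=(b_1,b_2,\dots)$ and $g=(S_1,S_2,\dots)$. It is *causal* if $\tau_i$ and $b_{i+1}$ are $\mathcal I_i$-measurable, and $\Pi$ denotes the set of causal policies.

The inference error at age $\delta$ is $h(\delta)$. **Throughout, $|h(\delta)|<M$ for all $\delta$.** The problem is

$$h_{opt}=\inf_{(f,g)\in\Pi}\ \limsup_{N\to\infty}\frac1N\,\mathbb E\Bigg[\sum_{t=0}^{N-1}h(\Delta(t))\Bigg].\tag{2}$$

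## III. Optimal Scheduling Policy

As in [5], we first fix the buffer rule and then optimize over it. Let $\Psi$ be the finite set of maps $\psi:\mathcal C\to\mathcal B$, and let $f_\psi$ be the rule $b_{i+1}=\psi(c_i)$. The restricted problem is

$$h_{\psi,opt}=\inf_{g:\,(f_\psi,g)\in\Pi}\ \limsup_{N\to\infty}\frac1N\,\mathbb E\Bigg[\sum_{t=0}^{N-1}h(\Delta(t))\Bigg].\tag{3}$$

The index function of [5] and its rule with threshold $\beta$ are

$$\gamma(\delta,c)=\inf_{\nu\ge1}\frac1\nu\sum_{k=0}^{\nu-1}\mathbb E\big[h(\delta+T_{i+1}+k)\mid c_i=c\big],\tag{4}$$

$$S_{i+1}(\beta)=\min\{t\ge A_i(\beta):\gamma(\Delta(t),c_i)\ge\beta\}.\tag{5}$$

The threshold is determined by

$$\mathbb E_\pi\Bigg[\sum_{t=A_i(\beta)}^{A_{i+1}(\beta)-1}h(\Delta(t))\Bigg]-\beta\,\mathbb E_\pi\big[A_{i+1}(\beta)-A_i(\beta)\big]=0.\tag{6}$$

The expectations are taken in steady state, as in the proof in [5]. Calling $\beta$ a *root* of (6) includes that these formulas are defined: the times (5) are almost surely finite, and the expectations in (6) are finite. Finally, let

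$$h_\infty=\liminf_{n\to\infty}\frac1n\sum_{k=1}^{n}h(k).\tag{7}$$

**Theorem 1.** *Let $h$ be bounded and let $\psi\in\Psi$.*

*i) If $\beta_\psi$ is a root of (6), then $(S_1(\beta_\psi),S_2(\beta_\psi),\dots)$ solves (3), and $\beta_\psi=h_{\psi,opt}$. In particular, the root is unique.*

*ii) The inequality $h_{\psi,opt}\le h_\infty$ always holds. If it is strict, then (6) has a root.*

*Proof sketch.* Charge $h(\Delta(t))-\beta$ per slot. Given $\mathcal I_i$, the expected charge on $[D_i,D_{i+1})$ is a function of the age at which the next packet is submitted, and (5) stops at a minimum of this function. At a root of (6), the minimal charges have steady-state mean zero. Hence the threshold rule has average error $\beta$, and no other rule does better. Appendix A contains the full proof. ∎

The next theorem removes the restriction on the buffer rule.

**Theorem 2.** *If $h$ is bounded, then*

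$$h_{opt}=\min_{\psi\in\Psi}h_{\psi,opt}.\tag{8}$$

*Let $\psi^*$ attain this minimum, and suppose that (6) has a root for $\psi^*$, as it does whenever $h_{opt}<h_\infty$. Then (2) is solved by*

$$b^*_{i+1}=\psi^*(c_i),\qquad S^*_{i+1}=\min\{t\ge S_i^*+T_i+F_i:\gamma(\Delta(t),c_i)\ge h_{opt}\}.$$

*Proof.* The proof is in Appendix B. ∎

These are Theorems 1 and 2 of [5] with one correction: [5] asserts that the root exists for every bounded $h$, and Example 2 below disproves this. The correction loses no valid case of the first theorem, which has no threshold to use without a root. In the second theorem, suppose that the displayed policy has finite waiting times with finite steady-state mean. By (14) below, it is then optimal *only if* $h_{opt}$ is a root.

## IV. Examples

By Theorem 1, a root can be missing only when $h_{\psi,opt}=h_\infty$. We first give a class of error functions for which it is never missing, and then one for which it is.

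**Example 1.** If $h(\delta)\le h_\infty$ for all $\delta$, then (6) has a root for every $\psi$.

To see this, we may assume $h_{\psi,opt}=h_\infty$ and take $\beta=h_\infty$. Let $n_0$ be the least possible value of $\psi(c_{i-1})+T_i$ in steady state. If $h(n)<\beta$ for some $n\ge n_0$, then always waiting $n$ slots gives an average error below $\beta$ by (14), a contradiction. Thus $h=\beta$ on $[n_0,\infty)$. Rule (5) therefore waits at most $n_0$ slots, and (6) holds.

This class contains every bounded non-decreasing $h$. It also contains the stable autoregressive model simulated in [5]. There, $h(\delta)=\operatorname{Var}(Y)-r(\delta)^2/r(0)$, where $Y$ is the target and the source autocovariance $r(\delta)$ tends to zero.

**Example 2.** Take one channel state, $B=1$, $T_i=F_i=1$, and $h(\delta)=1/\delta$. Then $\gamma\equiv0$. For $\beta>0$, rule (5) never submits a packet. For $\beta\le0$, it never waits, and the left side of (6) is $3/2-2\beta>0$. So there is no root.

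Always waiting $w$ slots gives the average error $(w+2)^{-1}\sum_{k=1}^{w+2}1/k$, which tends to zero. Hence $h_{opt}=0$, whereas the rule with threshold $h_{opt}$ has average error $3/4$. The Bellman equation of [5] also has no finite solution here, since at age $2$ it reads $V(2)=3/2+V(2)$.

## V. Conclusion

For bounded inference error and finite-mean Markovian two-way delay, the policy of [5] is optimal whenever its threshold equation has a root. This follows by minimizing the cost of one delivery cycle and averaging over the channel. The same argument shows that the root exists, except possibly when the optimal error equals $h_\infty$.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" in *Proc. ACM MobiHoc*, 2022. arXiv:2208.06948.

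[3] M. K. C. Shisher, Y. Sun, and I-H. Hou, "Timely communications for remote inference," *IEEE/ACM Trans. Netw.*, 2024. arXiv:2404.16281.

[4] J. Gittins, K. Glazebrook, and R. Weber, *Multi-armed Bandit Allocation Indices*, 2nd ed. Wiley, 2011.

[5] C. Ari, M. K. C. Shisher, E. Uysal, and Y. Sun, "Goal-oriented communications for remote inference under two-way delay with memory," in *Proc. IEEE ISIT*, 2024. arXiv:2311.11143.

[6] C. Ari, M. K. C. Shisher, Y. Sun, and E. Uysal, "Goal-oriented status updating for real-time remote inference over networks with two-way delay," arXiv:2410.08706.

[7] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[8] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

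[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, 1967.

[10] P. Brémaud, *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues*. Springer, 1999.

## Appendix A: Proof of Theorem 1

We use the ergodic theorem in the following form [10, Ch. 3]. For an irreducible positive recurrent Markov chain, consider a function of finitely many consecutive states that is integrable under the stationary law. Its running average converges almost surely to its stationary mean, from any initial state. This applies to the chain $\omega_i=(c_i,T_i,F_i)$, restricted to its possible values.

### Step 1: One cycle

Fix $\beta\in\mathbb R$ and put $\Lambda=M+|\beta|$. For $n\ge1$, define

$$H(n)=\sum_{k=1}^{n-1}\big(h(k)-\beta\big),\quad G(n,c)=\mathbb E\big[H(n+T_{i+1})\mid c_i=c\big],\quad m(n,c)=\inf_{k\ge n}G(k,c).\tag{9}$$

Since $|h-\beta|\le\Lambda$,

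$$|H(n)|\le\Lambda n,\qquad |G(n,c)-H(n)|\le\Lambda\,\mathbb E[T_{i+1}\mid c_i=c].\tag{10}$$

Let $\delta_i=b_i+T_i+F_i$ be the age at $A_i$. By (1), the excess cost of the cycle $[D_i,D_{i+1})$ is

$$\xi_i=\sum_{t=D_i}^{D_{i+1}-1}\big(h(\Delta(t))-\beta\big)=H(\delta_i+\tau_i+T_{i+1})-H(b_i+T_i).\tag{11}$$

Every causal policy with finite waiting times therefore satisfies

$$\mathbb E[\xi_i\mid\mathcal I_i]=G(\delta_i+\tau_i,c_i)-H(b_i+T_i)\ \ge\ m(\delta_i,c_i)-H(b_i+T_i).\tag{12}$$

*Rule (5) attains equality whenever it stops.* Indeed, (4) says that

$$\gamma(n,c)-\beta=\inf_{\nu\ge1}\frac{G(n+\nu,c)-G(n,c)}{\nu}.$$

So the rule stops at the first age $n\ge\delta_i$ with $G(n,c_i)=m(n,c_i)$. At each earlier age $k\geq\delta_i$, we have $G(k,c_i)>m(k,c_i)$ and hence $m(k+1,c_i)=m(k,c_i)$. Thus $G(n,c_i)=m(\delta_i,c_i)$.

We average the right side of (12) by setting

$$J(b,c)=\mathbb E\big[m(b+T_i+F_i,c_i)-H(b+T_i)\mid c_{i-1}=c\big],\qquad \Phi_\psi(\beta)=\sum_c\pi_cJ(\psi(c),c).\tag{13}$$

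By (10), these quantities lie in $[-\infty,\infty)$, and they equal $-\infty$ if $H$ is unbounded below.

### Step 2: Stationary rules

Suppose that $f=f_\psi$ and that $\tau_i$ is a fixed function of $(\delta_i,c_i)$, almost surely finite, with $\mathbb E_\pi[\tau_i]<\infty$. For $i\ge1$, both $\xi_i$ and $D_{i+1}-D_i$ are integrable functions of $(\omega_{i-1},\omega_i,\omega_{i+1})$. By the ergodic theorem, the time-average error along the horizons $D_n$ converges almost surely to

$$\beta+\frac{\mathbb E_\pi[\xi_i]}{\mathbb E_\pi[D_{i+1}-D_i]}.\tag{14}$$

Since $D_{n+1}/D_n\to1$ and $h$ is bounded, the same limit holds along all horizons and in expectation.

For rule (5), the numerator $\mathbb E_\pi[\xi_i]$ equals $\Phi_\psi(\beta)$ by Step 1. It also equals the left side of (6). This is because passing from $[D_i,D_{i+1})$ to $[A_i,A_{i+1})$ replaces one feedback interval by the next, which has the same steady-state expected cost.

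Next, consider the rule that minimizes $G(\delta_i+\tau,c_i)$ over $0\le\tau\le w$. By monotone convergence, its value of $\mathbb E_\pi[\xi_i]$ decreases to $\Phi_\psi(\beta)$ as $w\to\infty$. So (14) gives

$$\Phi_\psi(\beta)<0\ \Longrightarrow\ h_{\psi,opt}<\beta.\tag{15}$$

### Step 3: Arbitrary policies

**Lemma 1.** *Suppose that $\Phi_\psi(\beta)\ge0$. Consider any causal policy whose buffer positions satisfy*

$$J(b_i,c_{i-1})\ge J(\psi(c_{i-1}),c_{i-1}),\qquad i\ge1.\tag{16}$$

*Then $\mathbb E\big[\sum_{t<N}h(\Delta(t))\big]\ge\beta N-o(N)$.*

*Proof.* Since $\Phi_\psi(\beta)\ge0$, the function $j(c)=J(\psi(c),c)$ is finite and $H$ is bounded below.

Fix $N\ge1$. Submissions from slot $N$ onward do not affect the sum. We may therefore assume that, from slot $N$ onward, the policy uses $\psi$ and submits as early as it can. Then all waiting times are at most $N$, and every $\xi_i$ is integrable.

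Let $K=\max\{i:S_i<N\}$, so that $K<N$. For $i\ge1$, the event $\{i\le K\}=\{S_i<N\}$ belongs to $\mathcal I_{i-1}$. Also, $\mathbb E[\xi_i\mid\mathcal I_{i-1}]\ge j(c_{i-1})$ by (12) and (16). Hence

$$\mathbb E\sum_{i=1}^{K}\xi_i\ \ge\ \mathbb E\sum_{i=1}^{K}j(c_{i-1})\ \ge\ \mathbb E\min_{0\le n\le N}\sum_{i=1}^{n}j(c_{i-1})=-o(N).\tag{17}$$

For the last equality, note that $n^{-1}\sum_{i=1}^n j(c_{i-1})\to\Phi_\psi(\beta)\ge0$ almost surely. So the minimum divided by $N$ tends to zero almost surely, and bounded convergence applies.

It remains to bound the end effects. By (11), $\mathbb E[\xi_0]\ge\inf H-\mathbb E[H(b_0+T_0)]$, a finite constant. The cycles $0,\dots,K$ cover $[T_0,D_{K+1})$. Since $S_{K+1}=\max\{A_K,N\}$, this interval differs from $[0,N)$ in at most

$$T_0+T_K+F_K+T_{K+1}\le3\max_{i\le N}(T_i+F_i)$$

slots. Each such slot changes the excess cost by at most $\Lambda$. Finally, because the delays have finite means,

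$$\mathbb E\max_{i\le N}(T_i+F_i)\le\sqrt N+(N+1)\max_c\mathbb E\big[(T_i+F_i-\sqrt N)^+\mid c_i=c\big]=o(N).$$

Together with (17), this proves the lemma. ∎

### Step 4: The root

*Part i).* Let $\beta$ be a root. By Step 2, rule (5) has average error $\beta$, and $\Phi_\psi(\beta)=0$. Every policy in (3) satisfies (16), so by Lemma 1 none has a smaller average error. Thus the rule is optimal and $\beta=h_{\psi,opt}$.

*Part ii).* We have $\liminf_n H(n)/n=h_\infty-\beta$. If $\beta>h_\infty$, then $H$ is unbounded below, so $\Phi_\psi(\beta)=-\infty$. By (15), it follows that $h_{\psi,opt}\le h_\infty$.

If $\beta<h_\infty$, then (10) gives constants $\varepsilon,\kappa>0$ such that

$$\varepsilon n-\kappa\le G(n,c)\le\Lambda n+\kappa\qquad\text{for all }n,c.$$

The infimum in (9) is therefore attained, and rule (5) stops. Its waiting time satisfies $G(\delta_i+\tau_i,c_i)\le G(\delta_i,c_i)$, so $\varepsilon\tau_i\le\Lambda\delta_i+2\kappa$. Hence $\mathbb E_\pi[\tau_i]$ and $\Phi_\psi(\beta)$ are finite. By Step 2, every zero of $\Phi_\psi$ below $h_\infty$ is a root of (6).

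Since $H$ and $G$ are affine in $\beta$, the function $\Phi_\psi$ is concave. Being finite on $(-\infty,h_\infty)$, it is continuous there. By (15) and Lemma 1, $\Phi_\psi(\beta)\ge0$ holds exactly when $\beta\le h_{\psi,opt}$. So if $h_{\psi,opt}<h_\infty$, then $\Phi_\psi(h_{\psi,opt})=0$. ∎

## Appendix B: Proof of Theorem 2

Take $\beta=\min_\psi h_{\psi,opt}$. For each $c$, let $\psi_0(c)$ minimize $J(b,c)$ over $b\in\mathcal B$. Since $\beta\le h_{\psi_0,opt}$, implication (15) gives $\Phi_{\psi_0}(\beta)\ge0$. Every causal policy satisfies (16) with $\psi=\psi_0$, so Lemma 1 gives $h_{opt}\ge\beta$. The reverse inequality holds because (3) is a restriction of (2). This proves (8).

The remaining assertions are Theorem 1 applied to $\psi^*$, for which $h_{\psi^*,opt}=h_{opt}$. ∎
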